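# Learning Sparse Subcritical Bernoulli Autoregressive Networks From $N^{\varepsilon}$ Linear Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary autoregressive network on $N$ nodes is observed only through $M=N^{\varepsilon}$ fixed, noisy linear sensors, where $0<\varepsilon<1$. We ask how long a recording is needed to recover every edge and its lag. We treat stationary, subcritical networks with bounded in-degree $s$, edge strengths above a small constant, and transition probabilities bounded away from 0 and 1. Suppose that the sensors are known random sign vectors, the firing rates satisfy a nondegeneracy condition, and $1/\varepsilon$ is not an integer. We show that the minimax recording length is $(N/M)^{\max\{s+1,\lceil 1/\varepsilon\rceil\}+o(1)}$. It is attained in polynomial time, and no sensor matrix with bounded entries has a better exponent. For affine links the term $s+1$ disappears. We also show that random sign sensors need not be known: for every fixed $\varepsilon$, the network can be recovered up to relabeling with polynomial time and data, without the condition on the rates. In contrast, Gaussian networks on the same graphs are not identifiable from sign sensors when $\varepsilon<1/2$.**

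***Index Terms*—Autoregressive processes, blind source separation, compressed sensing, cumulants, minimax lower bounds, partial observability.**

## I. Introduction

Consider a $p$-lag generalized linear autoregression for a binary time series $\boldsymbol x^t=(x_j^t)\in\{0,1\}^N$,

$$x_j^t\mid z_j^t\sim \mathrm{Ber}(z_j^t),\qquad z_j^t=f_j\big(\langle\Theta_j^*,\mathbf X^{t-1}\rangle\big),\tag{1}$$

where $\mathbf X^{t-1}=[\boldsymbol x^{t-1}\cdots\boldsymbol x^{t-p}]$ and each $\Theta_j^*\in\mathbb R^{N\times p}$ is sparse. Pandit *et al.* [1] gave conditions under which $\Theta^*$ can be estimated from a number of samples logarithmic in $Np$, when every coordinate is observed. Their paper closes by asking about estimation when only a function of the state is seen.

That situation is common. An electrode or a photodetector pools the activity of many neurons, and there are far fewer channels than neurons. We model it by

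$$\boldsymbol y^t=N^{-1/2}\mathbf A\boldsymbol x^t+\boldsymbol w^t\in\mathbb R^M,\qquad M\ll N,\tag{2}$$

where $\mathbf A$ does not change with time and $\boldsymbol w^t$ is noise. A constant fraction of the nodes is active at each step, so the states cannot be reconstructed. The goal of this article is to determine when the network can nevertheless be recovered, and from how many samples.

### A. Key Contributions

We take $M=\lfloor N^\varepsilon\rfloor$. The networks are stationary and subcritical, with bounded in-degree $s$. Edge strengths and the randomness of each transition are bounded below.

Our first two results determine the exponent of the sample complexity. Let $k=\max\{s+1,\lceil1/\varepsilon\rceil\}$, with $1/\varepsilon$ not an integer. For known random sign sensors and nondegenerate firing rates, Theorem 1 recovers the network in polynomial time from $(N/M)^{k+o(1)}$ samples. Theorem 2 shows that a smaller exponent is impossible for every sensor matrix with bounded entries, provided the class admits sufficiently weak edges. The exponent is thus discontinuous in $\varepsilon$. For affine links, the required length jumps from about $N$ to about $N^{3/2}$ as $M$ falls below $\sqrt N$, and it jumps again at $N^{1/3},N^{1/4},\dots$

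Theorem 3 treats unknown random sign sensors. It recovers the network up to relabeling in polynomial time, for every fixed $\varepsilon$. This is a blind separation problem with $M^{1/\varepsilon}$ sources whose correlations do not vanish as $N$ grows.

Non-Gaussianity is the main technical obstacle in [1]. Here it is what makes recovery possible below $\sqrt N$ sensors.

### B. Previous Work

Fully observed sparse models of the form (1) are analyzed in [1], [2]. Mark *et al.* [3] allow each event to be missed independently, and Soudry *et al.* [4] observe a changing subset of the nodes. In both settings every node is seen individually some of the time. Recent work on cumulants of non-Gaussian autoregressions [5], [6] concerns identifiability and estimation without compression of the state.

The closest result for fixed sensors is covariance sketching. Dasarathy *et al.* [7] recover a covariance matrix with boundedly many nonzero entries per row from $O(\sqrt N\log N)$ sensors. They observe that about $\sqrt N$ are necessary when only the sketched covariance is used.

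It is classical that higher-order cumulants resolve more independent sources than sensors [8], and polynomial-time methods exist for overcomplete independent component analysis [9], [10]. Tensor methods for dictionary learning [10], [11] tolerate dependence when the mixed moments of the sources are small or vanish. Anandkumar *et al.* [12] learn a network among hidden variables, with more observed than hidden variables. To our knowledge, neither the sample exponent for (1)–(2) nor blind recovery in this regime was known.

Several ideas in the proofs are borrowed. We construct the process from clans of ancestors as in [13], [14], and bound cumulants by trees as in cluster expansions. Matching moments by the pigeonhole principle appears in lower bounds for Gaussian mixtures [15]. Our blind algorithm starts with a deterministic variant of the random tensor contractions of [11], [16], and it uses the argument behind the Friedgut–Kalai–Naor theorem [17].

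Section II describes the model and the estimator, and Section III states the results. Sections IV and V prove Theorem 1. Sections VI and VII prove Theorems 2 and 3. Section VIII lists open questions.

*Notation:* We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|_{L^m}$ for the $L^m$ norm of a random variable. For arrays, $\|\cdot\|_1$ and $\|\cdot\|_F$ are entrywise norms. Constants $c,C>0$ may change from line to line, but never depend on $N$, $M$, $n$ or $p$. The joint cumulant is

$$\mathrm{cum}(Z_1,\dots,Z_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{H\in\mathcal P}\mathbb E\prod_{l\in H}Z_l,\tag{3}$$

where $\mathcal P$ runs over the partitions of $[r]$. *Hypercontractivity* refers to the bound $\|P\|_{L^m}\le(m-1)^{d/2}\|P\|_{L^2}$, valid for $m\ge2$ and any polynomial $P$ of degree $d$ in independent signs or Gaussians [18].

## II. Models and Methods

The coordinates of $\boldsymbol x^t$ in (1) are independent given the past, and the process is stationary. We observe (2) for $t=1-p,\dots,n$, so $n$ is the excess sample size in the sense of [1]. The vectors $\boldsymbol w^t$ are i.i.d. $\mathcal N(0,I_M)$ and independent of everything else.

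### A. Sensors and Network

Let $S_j\subset[N]\times[p]$ be the support of $\Theta_j^*$. Its elements are the *inputs* of node $j$, and the *network* is $(S_1,\dots,S_N)$. The links $f_j$ need not be known. By *random sign sensors* we mean that the entries of $\mathbf A$ are i.i.d. uniform on $\{\pm1\}$ and independent of the process.

### B. Back-Projected Cumulants

Fix an order $k\ge2$, nodes $j_1,\dots,j_k$ and lags $\ell_1,\dots,\ell_k\in\{0,\dots,p\}$, with repetitions allowed. We wish to estimate

$$\Gamma=\mathrm{cum}\big(x_{j_1}^{t-\ell_1},\dots,x_{j_k}^{t-\ell_k}\big).$$

Choose disjoint groups of sensors $G_1,\dots,G_k$, each of size $M_0=\lfloor M/k\rfloor$, and form

$$\zeta_l^t=\frac{\sqrt N}{M_0}\sum_{i\in G_l}A_{ij_l}\,y_i^{t-\ell_l}.\tag{4}$$

Let $\widehat\Gamma$ be the empirical joint cumulant of $\zeta_1,\dots,\zeta_k$. That is, replace each expectation in (3) by an average over $t\in[n]$.

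Each $\zeta_l^t$ equals $x_{j_l}^{t-\ell_l}$ plus interference with variance of order $N/M$. We show that the interference has a negligible joint cumulant once $M^k\gg N$. The estimator converts these cumulants into joint laws of $s+1$ variables, and then selects the inputs that best predict each node.

## III. Main Results

Fix an integer $s\ge1$ and constants $\alpha,\beta>0$ and $\gamma\in(0,1)$. We use the following assumptions.

**(A1)** For all $j$, we have $|S_j|\le s$ and $\alpha\le z_j^t\le1-\alpha$. Flipping any one input of $j$ changes $z_j^t$ by at least $\beta$, for some value of its other inputs.

**(A2)** The process is *subcritical*. For each $j$ there are a random subset $V_j\subseteq S_j$ and functions $\phi_{j,V}:\{0,1\}^V\to[0,1]$ such that
$$z_j^t=\sum_V\mathbb P(V_j=V)\,\phi_{j,V}(\mathbf X_V^{t-1}).$$
The probabilities $\rho_{jj'\ell}=\mathbb P((j',\ell)\in V_j)$ satisfy
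$$\max_j\sum_{j',\ell}\rho_{jj'\ell}\le\gamma,\qquad\max_{j'}\sum_{j,\ell}\rho_{jj'\ell}\le\gamma.$$

Assumption (A2) is a Kalikow decomposition [13], [14]. On average, each variable consults fewer than one earlier variable and is consulted by fewer than one later variable. It implies that the stationary law is unique (Section V).

*Example 1:* Suppose $z_j^t$ ranges over $[z_-,z_+]$. Take $V_j=S_j$ with probability $z_+-z_-$, and $V_j=\emptyset$ otherwise. Thus (A2) holds for arbitrary links and weights if all in- and out-degrees, counted with lags, are at most $d$ and all firing probabilities are at most $\gamma/d$.

*Example 2:* For the affine link $z_j^t=b_j+\langle\Theta_j^*,\mathbf X^{t-1}\rangle$, select the single input $(j',\ell)$ with probability $|\Theta^*_{jj'\ell}|$, and copy or complement it according to the sign. Then $\rho=|\Theta^*|$.

Let $\kappa_r(q)$ be the $r$th cumulant of $\mathrm{Ber}(q)$. These polynomials satisfy $\kappa_1(q)=q$ and

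$$\kappa_{r+1}(q)=q(1-q)\kappa_r'(q).\tag{5}$$

The last assumption depends on an order $k$.

**(A3)** The rates $q_j=\mathbb Ex_j^t$ lie in a known compact interval $\mathcal I\subset(0,1)$ on which $\kappa_2,\dots,\kappa_{k+1}$ do not vanish.

Sparse firing suffices. With $\omega=q/(1-q)<1$ we have $\kappa_r=\sum_{m\ge1}(-1)^{m-1}m^{r-1}\omega^m$. For $r\le k+1$ and $\omega<2^{-k}$ the terms decrease in size, so the sum is positive. Hence any $\mathcal I\subset(0,1/(2^k+1))$ is allowed.

Throughout, $\varepsilon\in(0,1)$ is fixed, $p$ is at most a fixed power of $N$, and

$$M=\lfloor N^\varepsilon\rfloor,\qquad a=\lfloor1/\varepsilon\rfloor+1.$$

The algorithms know $N$, $p$ and the fixed constants. The degrees of their polynomial running times depend on those constants.

***Theorem 1 (Known sensors):*** Let $k=\max\{s+1,a\}$, or let $k=a$ if the links are known to be affine. Assume (A1)–(A3) and known random sign sensors. Fix $\delta>0$ and suppose that

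$$n\ge(N/M)^kN^\delta.$$

Then, for large $N$, a polynomial-time algorithm recovers the network exactly with probability at least $1-1/N$. It also estimates every transition probability $z_j^t$, as a function of the inputs, to within $N^{-c}$.

***Theorem 2 (Lower bound for all sensors):*** Let $k=\max\{s+1,\lceil1/\varepsilon\rceil\}$ and $q\in(\alpha,1-\alpha)$. Let $\beta$ be sufficiently small in terms of $s,q,\alpha,\gamma$. There is a family of processes satisfying (A1) and (A2), with common known links and all rates equal to $q$, that has the following property. If $\delta>0$ is fixed and

$$n+p\le(N/M)^kN^{-\delta},$$

then every estimator recovers the network of a uniformly chosen member with probability $o(1)$. This holds uniformly over all known matrices $\mathbf A\in[-1,1]^{M\times N}$. For $s=1$, the links can be taken to be affine or logistic.

***Theorem 3 (Unknown sensors):*** Assume (A1), (A2) and unknown random sign sensors. Let $r_1=2a+(4a+1)^{s+1}$ and $n\ge N^{r_1+1}$. Then, for large $N$, a polynomial-time algorithm recovers the network up to a permutation of the nodes, with probability at least $1-1/N$.

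### A. Remarks on the Theorems

a) *Origin of the Exponent:* The sensors provide about $M^r$ cumulants of order $r$ at given lags. If $M^r\ll N$, these cannot describe a network on $N$ nodes, even when they are known to polynomial precision. A single node contributes about $(M/N)^r$ to their squared norm. The lowest order that is informative enough therefore sets the cost.

b) *Number of Sensors:* If $M=N^{o(1)}$, we may pad $\mathbf A$ with zero rows and apply Theorem 2 for every $\varepsilon$. No polynomial recording length then suffices.

c) *The Gaussian Model:* Divide the nodes into triples, each with two white Gaussian sources and a target. The target equals $\lambda$ times the previous value of one of its two sources, plus independent Gaussian noise. For a sign matrix $\mathbf A$, the law of $(\boldsymbol y^t)$ depends on these choices only through the lag-one covariance. That covariance is $\lambda/N$ times an integer matrix with entries in $[-N,N]$. So $2^{\lfloor N/3\rfloor}$ networks produce at most $(2N+1)^{M^2}$ laws. For $\varepsilon<1/2$ and large $N$, the network is not identifiable even from an infinite recording.

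d) *Assumption (A3):* It cannot simply be dropped from Theorem 1. For $s=1$, $q=1/2$ and odd $k\ge3$, the lower bound holds with exponent $k+1$. See the end of Section VI-A.

### B. Special Cases

Fix $p$. Let $n^*$ be the least $n$ for which some estimator, using known random sign sensors, recovers the network with probability at least $2/3$ for every process in a given class.

***Corollary 1:*** Suppose $1/\varepsilon$ is not an integer. Consider the class (A1)–(A3), where $k$ is as in Theorem 1, $\mathcal I$ meets $(\alpha,1-\alpha)$, and $\beta$ is sufficiently small. Then

$$\lim_{N\to\infty}\frac{\log n^*}{\log N}=(1-\varepsilon)\max\{s+1,\lceil1/\varepsilon\rceil\}.$$

For the subclass with affine links, the limit is $(1-\varepsilon)\lceil1/\varepsilon\rceil$. The same is true for logistic links with intercepts when $\varepsilon<1/s$.

This follows from Theorems 1 and 2. For the two subclasses, use the lower bound with in-degree one.

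## IV. Proof of Theorem 1

The main step is the following bound, proved in Section V.

***Proposition 1:*** Assume (A2) and random sign sensors. For fixed $k\ge2$ and $m\ge2$,

$$\|\widehat\Gamma-\Gamma\|_{L^m}\le C\left(\frac1{\sqrt M}+\sqrt{\frac N{M^k}}+\sqrt{\frac{(N/M)^k}{n}}\right).\tag{6}$$

The bound says nothing useful about low orders. Since the variables are binary, the high orders determine the low ones. We call a pair $u=(j,t)$ a *site* and write $x_u=x_j^t$. By (A1) and successive conditioning, every assignment to $m$ distinct sites has probability at least $\alpha^m$.

***Lemma 1 (From cumulants to laws):***

(a) Assume (A3), and let $U$ be a set of at most $k$ sites. Given all order-$k$ cumulants of $(x_u)_{u\in U}$ to within $\eta\le1$, one can compute their joint law to within $C\eta$.

(b) Let $r_0\ge2$. Among laws on $\{0,1\}^m$ with all atoms at least $\alpha^m$, a law is a uniformly continuous function of its cumulants of orders $r_0,\dots,r_0+(2r_0+1)^m$.

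*Proof:* (a) By (5) and (A3), the derivatives $\kappa_1',\dots,\kappa_k'$ are bounded away from zero on $\mathcal I$. In particular, $\kappa_k(q_u)$ determines the rate $q_u$ with Lipschitz dependence.

Tilt the law by $\exp(\sum_vh_vx_v)$, and let $q_u(h)$ be the tilted mean of $x_u$. The $r$th derivative in $h_u$ of the log moment generating function is $\kappa_r(q_u(h))$. Take a nonempty $U'\subseteq U\setminus\{u\}$ and put $r=k-|U'|$. Differentiating once in each $h_v$, $v\in U'$, gives

$$\mathrm{cum}(\underbrace{x_u,\dots,x_u}_{r},x_{U'})=\sum_{\mathcal P}\kappa_r^{(|\mathcal P|)}(q_u)\prod_{H\in\mathcal P}\mathrm{cum}(x_u,x_H),\tag{7}$$

where $\mathcal P$ runs over the partitions of $U'$. The one-block term is $\kappa_r'(q_u)\,\mathrm{cum}(x_u,x_{U'})$, and all other terms involve smaller sets. Induction on $|U'|$ recovers every cumulant of distinct variables to within $C\eta$. The joint law is a polynomial in these.

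(b) Suppose two such laws share the stated cumulants. Fix $h\in\mathbb R^m$. Let $F_1(\theta)$ and $F_2(\theta)$ be the two moment generating functions of $\langle h,x\rangle$, and put $\psi=\log(F_1/F_2)$.

The function $(F_1F_2)^{r_0}\psi^{(r_0)}$ is a linear combination of the exponentials $e^{\theta\langle h,v\rangle}$ with $v\in\{0,\dots,2r_0\}^m$. It vanishes at zero to order at least $(2r_0+1)^m$. By the Vandermonde determinant it vanishes identically, so $\psi$ is a polynomial. Both laws have full support, so $\psi$ is bounded on $\mathbb R$. Hence $\psi=0$. As $h$ was arbitrary, the laws coincide. Uniform continuity follows by compactness. ∎

***Lemma 2 (From laws to the network):*** Under (A1) there is $\eta_0(s,\alpha,\beta)>0$ with the following property. Suppose the joint law of $x_j^t$ and any $s$ or fewer entries of $\mathbf X^{t-1}$ is known to within $\eta_0$. Then $S_j$ can be found in polynomial time. For affine links, the laws of all pairs among $x_j^t$ and the entries of $\mathbf X^{t-1}$ suffice.

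*Proof:* For $|S|\le s$, define the score $v(S)=\mathbb E\big[\mathbb E(x_j^t\mid\mathbf X_S^{t-1})^2\big]$. Then

$$\mathbb E(z_j^t)^2-v(S)=\min_g\mathbb E\big(z_j^t-g(\mathbf X_S^{t-1})\big)^2.$$

This is zero if $S\supseteq S_j$. Otherwise, two assignments to $S\cup S_j$ agree on $S$ and give values of $z_j^t$ that differ by at least $\beta$. The minimum is then at least $\Delta=\alpha^{2s}\beta^2/2$.

The score is Lipschitz in the joint law, because all atoms are bounded below. For small $\eta_0$, all scores are therefore known to within $\Delta/5$. Then $S_j$ is the smallest set whose estimated score is within $\Delta/2$ of the largest.

For affine links, replace conditional expectation by the best affine predictor. The same dichotomy holds. The Gram matrix of $(1,\mathbf X_S^{t-1})$ is bounded below, so this predictor and its score are Lipschitz in the first two moments. ∎

*Proof of Theorem 1:* Since $k\varepsilon>1$, the right side of (6) is $O(N^{-c})$, with $c$ independent of $m$. There are at most $(N(p+1))^k$ cumulants to estimate. Markov's inequality with large $m$ and a union bound show that all errors are at most $N^{-c/2}$, with probability at least $1-1/N$. Lemmas 1(a) and 2 give the network. The transition probabilities are read off from the estimated law of $(x_j^t,\mathbf X^{t-1}_{S_j})$, or from the affine predictor. ∎

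## V. Cumulants Under Dependence: Proof of Proposition 1

We need a bound on the cumulants of the process that involves neither $N$ nor $p$.

***Lemma 3 (Summable cumulants):*** Under (A2), for each $r\ge2$ there is $K_r=K_r(s,\gamma)$ such that

$$\sup_{u_1}\sum_{u_2,\dots,u_r\in[N]\times\mathbb Z}|\mathrm{cum}(x_{u_1},\dots,x_{u_r})|\le K_r.$$

*Proof:* Give each site $u=(j,t)$ an independent *mark*, consisting of a copy of $V_j$ and a uniform variable on $[0,1]$. The first component selects some earlier sites. Set $x_u=1$ if the uniform variable is below $\phi_{j,V}$ evaluated at those sites. The *clan* $\mathcal C_u$ consists of $u$ and all sites reached from it by successive selections.

*Size of clans.* Start with $m_0\ge1$ sites and reveal marks one at a time. Each step adds at most $s$ sites, and at most $\gamma$ in conditional mean. By Azuma's inequality, the exploration lasts more than $m$ steps with probability at most $e^{-cm}$, for $m\ge2m_0/(1-\gamma)$. Its size therefore has $b$th moment at most $C_bm_0^b$.

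In particular, clans are finite, and the rule above defines a stationary version of (1). Any version started in the remote past and driven by the same marks agrees with it at every site whose clan lies after the starting time. So the stationary law is unique.

If $v\in\mathcal C_u$, there is a path of selections from $u$ to $v$. By the second inequality in (A2), the probabilities of all paths of length $g$ ending at $v$ sum to at most $\gamma^g$. Given the marks that select such a path, the rest of the clan is explored from at most $sg+1$ sites. Thus, for every finite set $W$ of sites,

$$\sum_u\mathbb E\big[\mathbf 1\{\mathcal C_u\cap W\ne\emptyset\}\,|\mathcal C_u|^b\big]\le|W|\sum_{g\ge0}C_b\gamma^g(g+1)^b\le C_b'|W|.\tag{8}$$

*A coupling.* Take $r$ independent copies of all the marks. Let $\mathcal C^l$ be the clan of $u_l$ in copy $l$. For $H\subseteq[r]$, explore the clans of the sites $u_l$, $l\in H$, in increasing order of $l$. At stage $l$, keep the marks already assigned and use copy $l$ at new sites. Let $\Pi(H)$ be the product of the resulting values at the sites $u_l$, $l\in H$.

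Each newly assigned mark is a fresh draw, so $\mathbb E\,\Pi(H)=\mathbb E\prod_{l\in H}x_{u_l}$. Moreover, $\Pi(H)$ depends only on the copies indexed by $H$. By independence, the cumulant is the expectation of

$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{H\in\mathcal P}\Pi(H).\tag{9}$$

After each stage, the assigned sites are closed under selection. So every site newly assigned at stage $l$ lies in $\mathcal C^l$, as does the first previously assigned site on any path from $u_l$.

Suppose $[r]$ splits into nonempty sets $H_1,H_2$ such that $\bigcup_{l\in H_1}\mathcal C^l$ and $\bigcup_{l\in H_2}\mathcal C^l$ are disjoint. Then the two families of explorations never meet. Hence $\Pi(H)=\Pi(H\cap H_1)\Pi(H\cap H_2)$ for all $H$. In that case (9) vanishes, by the same identity that makes mixed cumulants of independent families vanish. Consequently,

$$|\mathrm{cum}(x_{u_1},\dots,x_{u_r})|\le C\sum_{\text{trees }\mathcal T\text{ on }[r]}\mathbb E\prod_{\{l,l'\}\in\mathcal T}\mathbf 1\{\mathcal C^l\cap\mathcal C^{l'}\ne\emptyset\}.$$

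Root each tree at 1 and sum out its leaves one at a time using (8). Each removal contributes a constant times the size of the parent's clan. What remains is a moment of $|\mathcal C^1|$, which is bounded. ∎

***Lemma 4 (Sampling error):*** Assume (A2) and let $r\ge2$. For $l\in[r]$, let $\zeta_l^t=\langle g_l,\boldsymbol x^{t-\ell_l}\rangle+\langle h_l,\boldsymbol w^{t-\ell_l}\rangle$, with deterministic $g_l,h_l$. In every fixed $L^m$ norm, the empirical joint cumulant of these series differs from the true one by at most

$$Cn^{-1/2}\prod_l(\|g_l\|_2+\|h_l\|_2).$$

*Proof:* Both cumulants are multilinear and invariant under shifts. We may therefore center the series and assume $\|g_l\|_2+\|h_l\|_2=1$. For any $b\ge2$ of the series, with repetitions allowed,

$$\sum_{t_2,\dots,t_b}|\mathrm{cum}(\zeta_{l_1}^{t_1},\dots,\zeta_{l_b}^{t_b})|\le K_b+1.$$

Indeed, the noise contributes at most 1. For the rest, expand in the nodes and bound the product of coefficients by $(g_{l_1,j_1}^2+g_{l_2,j_2}^2)/2$. Then apply Lemma 3 and stationarity.

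A joint cumulant of products is a sum of products of joint cumulants, taken over those partitions of the factors that connect all the products [19, Th. 2.3.2]. Hence any product of our series also has cumulants that are summable in time. The $b$th cumulant of its average over $[n]$ is then $O(n^{1-b})$, which is $O(n^{-b/2})$ for $b\ge2$. So each such average is within $O(n^{-1/2})$ of its bounded mean, in every $L^m$. The empirical cumulant is a fixed polynomial in these averages, and Hölder's inequality finishes the proof. ∎

*Proof of Proposition 1:* Given $\mathbf A$, the series (4) have the form in Lemma 4, with $\|h_l\|_2^2=N/M_0$ and $g_l=e_{j_l}+\xi_l$. The vectors $\xi_l$ are independent. Coordinate $j_l$ of $\xi_l$ is zero, and its other coordinates are independent averages of $M_0$ signs. Thus $\|g_l\|_2$ is $O(\sqrt{N/M})$ in every $L^m$, and Lemma 4 gives the last term of (6).

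Let $E$ be the array of all order-$k$ cumulants of the process at lags $\ell_1,\dots,\ell_k$, viewed as a multilinear form. Given $\mathbf A$, the true cumulant of (4) is $E[g_1,\dots,g_k]$. Its difference from $\Gamma$ is a sum over nonempty $H\subseteq[k]$. The term indexed by $H$ has $\xi_l$ in the positions $l\in H$ and $e_{j_l}$ elsewhere.

The second moment of this term is at most $M_0^{-|H|}$ times the squared Frobenius norm of the corresponding subarray of $E$. By Lemma 3, that squared norm is at most $K_k^2$ if $H\ne[k]$, and at most $NK_k^2$ if $H=[k]$. Hypercontractivity gives

$$\|E[g_1,\dots,g_k]-\Gamma\|_{L^m}\le C\big(M^{-1/2}+(N/M^k)^{1/2}\big).\tag{10}$$

This proves (6). ∎

## VI. The Lower Bound: Proof of Theorem 2

### A. Construction and Main Argument

Form $J=\lfloor N/(s+2)\rfloor$ blocks, each with $s+1$ sources and one target. Sources and leftover nodes are i.i.d. $\mathrm{Ber}(q)$. For $\sigma\in\{0,1\}^J$, the inputs of the target in block $b$ are its sources numbered $1,\dots,s-1$ and $s+\sigma_b$, all at lag one. The target fires with probability

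$$q+\lambda\prod_{\text{inputs }u}(x_u-q),\qquad\lambda=2^s\beta.$$

This is a function of the sum of the inputs. It therefore has the form (1), with a link that does not depend on $\sigma$. For small $\beta$, (A1) holds, and (A2) holds by Example 1. All rates equal $q$. When $s=1$, the two possible firing probabilities can be realized by an affine or a logistic link.

Let $\xi_b^t\in\{0,1\}^{s+2}$ list the sources of block $b$ at time $t-1$ and its target at time $t$. These vectors are independent over $b$ and $t$, with laws $\mu_{\sigma_b}$. Under both $\mu_0$ and $\mu_1$, any $s$ coordinates are independent $\mathrm{Ber}(q)$ variables.

We give the estimator separate recordings of the sources and the targets:

$$Y^t=\sum_bW_b\xi_b^t+G^t\in\mathbb R^{2M},\qquad G^t\sim\mathcal N(0,I_{2M}).$$

Here $W_b$ holds the block's columns of $\sqrt{2/N}\,\mathbf A$, with the source columns in the top half and the target column in the bottom half. Each column has norm at most $\sqrt2\,\nu$, where $\nu=\sqrt{M/N}$.

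Up to the leftover nodes, which can be simulated, $(\boldsymbol y^t)$ has the law of $\big((Y_{\rm top}^{t+1}+Y_{\rm bottom}^t)/\sqrt2\big)$. It therefore suffices to treat $n'=n+p+1$ independent copies of $Y$.

For $\vartheta\in[0,1]$, put $\mu_\vartheta=(1-\vartheta)\mu_0+\vartheta\mu_1$. Let $F_\vartheta$ be its moment generating function, and let $\Lambda_\vartheta$ be the Taylor polynomial of $\log F_\vartheta$ of degree $D$. The constant $D\ge k$ will be taken large. For $\theta\in[0,1]^J$, let $\pi_\theta$ be the density of $Y$ when block $b$ has law $\mu_{\theta_b}$, and set

$$\Psi_\theta(z)=\sum_b\Lambda_{\theta_b}(W_b^\top z).$$

For a polynomial $P(z)=\sum_\omega P_\omega z^\omega$, in multi-index notation, define $\|P\|^2=\sum_\omega\omega!\,P_\omega^2$. Homogeneous parts of different degrees are orthogonal in this norm. Also $\|P\|^2=\mathbb E|P(Z)|^2$ for a standard complex Gaussian vector $Z$. By Cauchy–Schwarz and hypercontractivity,

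$$\|PQ\|\le C\|P\|\,\|Q\|,\tag{11}$$

where $C$ depends only on the degrees. In particular, the degree-$r$ part of $\Lambda_\vartheta(W_b^\top z)$ has norm $O(\nu^r)$.

The next result turns closeness of cumulants into closeness of laws, with constants free of the dimension.

***Proposition 2:*** Let $\sigma,\sigma'\in\{0,1\}^J$ and $\theta(u)=(1-u)\sigma+u\sigma'$. Suppose $\|\Psi_{\sigma'}-\Psi_{\theta(u)}\|\le h\le1$ for all $u\in[0,1]$. Then there is a probability density $\widehat\pi$ such that

$$\chi^2(\widehat\pi\,\|\,\pi_\sigma)\le C\|\Psi_{\sigma'}-\Psi_\sigma\|^2,\qquad\int|\widehat\pi-\pi_{\sigma'}|\le CN(h^D+\nu^{D+1}).$$

We prove it in Section VI-B. In both applications below, $h=O(N^{-c})$ with $c$ independent of $D$. For large $D$, replacing $\pi_{\sigma'}$ by $\widehat\pi$ then changes the law of all $n'$ observations by $o(1)$ in total variation. We may assume $\delta<1/2$.

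*Case 1: $k=s+1$.* Fix $m$, and reveal all but $m$ coordinates of $\sigma$. The cumulants of $\mu_\vartheta$ of order at most $s$ do not depend on $\vartheta$. So Proposition 2 applies to any two remaining hypotheses, with $h=Cm\nu^{s+1}$. Since $n'h^2\to0$, their data laws are within $o(1)$ in total variation. The success probability is at most $2^{-m}+o(1)$, and $m$ is arbitrary.

*Case 2: $k=\lceil1/\varepsilon\rceil>s+1$.* Now $k\ge3$ and $(k-1)\varepsilon<1$, so $\varepsilon<1/2$. Write $\Psi_\sigma^{[r]}$ for the degree-$r$ part of $\Psi_\sigma$, and $\overline\Psi^{[r]}$ for its average over $\sigma$. The coordinates of $\sigma$ are independent, so

$$\mathbb E_\sigma\big\|\Psi_\sigma^{[r]}-\overline\Psi^{[r]}\big\|^2\le CN\nu^{2r}.$$

Call $\sigma$ *good* if this squared norm is at most $N^{1+\delta/2}\nu^{2r}$ for all $k\le r\le D$. By Markov's inequality, a fraction $1-o(1)$ of all $\sigma$ is good.

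Define the *label* of $\sigma$ by rounding the coefficients of $\Psi_\sigma$ of degree below $k$ to multiples of $N^{-2k}$. There are $O(M^{k-1})$ such coefficients, each of size $O(N)$. The number $\mathcal N$ of labels thus satisfies $\log\mathcal N=O(M^{k-1}\log N)=o(N)$.

If $\sigma$ and $\sigma'$ are good and have the same label, then

$$\|\Psi_{\sigma'}-\Psi_\sigma\|^2\le CN^{1+\delta/2}\nu^{2k}\le CN^{-1/4}.\tag{12}$$

We check the hypothesis of Proposition 2. The laws $\mu_\vartheta$ have a common mean, so their cumulants of order at most 3 are affine in $\vartheta$. Hence (12) controls the part of $\Psi_{\sigma'}-\Psi_{\theta(u)}$ of degree at most 3. By the triangle inequality, the remaining part has norm $O(N\nu^4)=O(N^{2\varepsilon-1})$. So we may take $h=O(N^{-c})$.

Choose a good representative of each label that has one, and write $\sigma_0$ for the representative of a good $\sigma$. Proposition 2 replaces $\pi_\sigma$ by a density $\widehat\pi_\sigma$ with

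$$\chi^2(\widehat\pi_\sigma\|\pi_{\sigma_0})\le\chi:=CN^{1+\delta/2}\nu^{2k}.$$

The assumption on the sample size gives $n'\chi=o(N)$. Let $\mathcal E_\sigma$ be the event that the estimator returns $\sigma$. By Cauchy–Schwarz,

$$\widehat\pi_\sigma^{\otimes n'}(\mathcal E_\sigma)\le e^{n'\chi/2}\,\pi_{\sigma_0}^{\otimes n'}(\mathcal E_\sigma)^{1/2}.$$

The events $\mathcal E_\sigma$ are disjoint, so $\sum_{\sigma\text{ good}}\pi_{\sigma_0}^{\otimes n'}(\mathcal E_\sigma)\le\mathcal N$. By Jensen's inequality, the average success probability is at most

$$o(1)+e^{n'\chi/2}\big(\mathcal N2^{-J}\big)^{1/2}=o(1).$$

This proves Theorem 2. ∎

When $s=1$ and $q=1/2$, each $\mu_\vartheta$ is symmetric about its mean. For odd $k\ge3$ we then have $\Psi^{[k]}_\sigma=0$, and (12) holds with $\nu^{2k+2}$ in place of $\nu^{2k}$. This proves Remark d).

### B. Proof of Proposition 2

Let $\pi$ be the density of $X+G$, where $X$ is bounded and $G$ is an independent standard Gaussian vector. In terms of Hermite polynomials,

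$$\frac{P(-\nabla)\pi}{\pi}(X+G)=\mathbb E\Big[\sum_\omega P_\omega\mathrm{He}_\omega(G)\,\Big|\,X+G\Big].$$

Jensen's inequality and Hermite orthogonality give

$$\int\frac{(P(-\nabla)\pi)^2}{\pi}\le\|P\|^2,\qquad\int|P(-\nabla)\pi|\le\|P\|.\tag{13}$$

Let a dot denote differentiation in $\vartheta$. We claim that

$$\partial_{\theta_b}\pi_\theta=\dot\Lambda_{\theta_b}(-W_b^\top\nabla)\pi_\theta+\epsilon_b,\qquad\int|R(-\nabla)\epsilon_b|\le C\|R\|\nu^{D+1},\tag{14}$$

for every polynomial $R$ of bounded degree.

Let $\pi^{(b)}$ be the density of $Y$ with block $b$ removed, so that $\pi_\theta(y)=\int\pi^{(b)}(y-W_b\xi)\,\mu_{\theta_b}(d\xi)$. Expand the translate in $\xi$ to order $D$, with integral remainder. The polynomial part of $\pi_\theta$ is the degree-$D$ Taylor polynomial of $F_{\theta_b}$, evaluated at $-W_b^\top\nabla$ and applied to $\pi^{(b)}$.

Since $\dot F=F\,\partial_\vartheta\log F$, all terms of degree at most $D$ cancel in $\epsilon_b$. What remains is a combination, of bounded total weight, of operators $Q(-W_b^\top\nabla)$ applied to translates of $\pi^{(b)}$. Each $Q$ is a monomial in $s+2$ variables with degree between $D+1$ and $2D+1$. Now (11) and (13) give (14).

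Next, put

$$P_u=\Psi_{\sigma'}-\Psi_{\theta(u)},\qquad R_u=\sum_{m=0}^D\frac{P_u^m}{m!},\qquad g_u=R_u(-\nabla)\pi_{\theta(u)}.$$

Then $g_1=\pi_{\sigma'}$ and $\|R_u\|\le C$. Let $Q_u=\frac d{du}\Psi_{\theta(u)}$, so that $\|Q_u\|\le CN$. We have $\frac d{du}R_u=-Q_u(R_u-P_u^D/D!)$. Together with (14), this yields

$$\frac{dg_u}{du}=\frac{(Q_uP_u^D)(-\nabla)\,\pi_{\theta(u)}}{D!}+\sum_b(\sigma_b'-\sigma_b)R_u(-\nabla)\epsilon_b.$$

By (11), (13) and (14), $\int|g_0-\pi_{\sigma'}|\le CN(h^D+\nu^{D+1})$.

Since $P_0(0)=0$, we have $\int g_0=1$ and

$$\int g_0^2/\pi_\sigma\le\|R_0\|^2=1+\|R_0-1\|^2\le1+C\|P_0\|^2.$$

Let $\widehat\pi$ be the positive part of $g_0$, normalized to have integral one. The normalizing constant is at least 1, so the last bound also holds for $\widehat\pi$. The $L^1$ distance to $\pi_{\sigma'}$ at most doubles. ∎

## VII. Unknown Sensors: Proof of Theorem 3

Let $\mathbf B=\mathbf A/\sqrt M$, with unit columns $b_j$, and let $\Sigma=\mathrm{Cov}(\boldsymbol x^t)$. Because the sources are dependent, the cumulants lead to the vectors $\mathbf B\Sigma e_j$ instead of the columns $b_j$. We first build a polynomial-size list that contains approximate multiples of these vectors. We then search short combinations from the list for vectors whose entries all have nearly the same magnitude.

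### A. Sketches of Summable Arrays

For an array $E$ of order $r$ over $[N]$, let $\|E\|_\star$ be the largest sum of absolute entries obtained by fixing one index. Let $\mathcal SE$ be the array $\mathbf B^{\otimes r}E$ with every entry that has a repeated index set to zero.

If $E$ is a cumulant array of the process at fixed lags, then $\|E\|_\star\le K_r$. Moreover, the remaining entries of $\mathcal SE$ are $(N/M)^{r/2}$ times the corresponding cumulants of distinct sensors, so $\mathcal SE$ can be estimated without knowing $\mathbf A$.

***Lemma 5:*** Let $E$ be deterministic, of order $r\ge2a$. View $\mathcal SE$ as an $M^a\times M^{r-a}$ matrix. For every $D$ and all large $N$, with probability at least $1-N^{-D}$,

$$\|\mathcal SE\|_{\rm op}\le C_r\|E\|_\star.$$

The constant $C_r$ does not depend on $D$.

*Proof:* We use two inequalities of Tropp [20, Ths. 1.1 and 1.5].

- For fixed $d_1\times d_2$ matrices $H_j$ and independent signs $\epsilon_j$, we have $\mathbb P(\|\sum_j\epsilon_jH_j\|_{\rm op}\ge t)\le(d_1+d_2)e^{-t^2/2v}$. Here $v=\max\{\|\sum_jH_j^\top H_j\|_{\rm op},\|\sum_jH_jH_j^\top\|_{\rm op}\}$.
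- Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean has norm at most $\mu$. For $t\ge6\mu$, its norm exceeds $t$ with probability at most $d\,2^{-t/R}$.

For an array $H$ and $P\subseteq[r]$, let $\|H\|_P$ be the operator norm when the indices in $P$ label the rows. Obtain $H'$ by applying an independent copy of $\mathbf B$ to index $l$. We claim that, outside an event of arbitrarily small polynomial probability,

$$\|H'\|_P^2\le7\|H\|_P^2+\frac{C\log^2N}M\|H\|_{P\triangle\{l\}}^2,\tag{15}$$

where only $C$ depends on the exponent of that probability.

By transposition, assume $l\in P$. Let $H_j$ be the slices along index $l$, and put $Z_i=\sum_jA_{ij}H_j$. Then

$$\|H'\|_P^2=\Big\|\frac1M\sum_iZ_i^\top Z_i\Big\|_{\rm op},\qquad\|\mathbb EZ_i^\top Z_i\|_{\rm op}=\|H\|_P^2.$$

The first inequality bounds every $\|Z_i\|_{\rm op}^2$ by $C\log N\cdot\max\{\|H\|_P^2,\|H\|_{P\setminus\{l\}}^2\}$. Truncate at this level and apply the second inequality. This gives (15).

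Apply (15) to each index in turn, using independent copies $\mathbf B_1,\dots,\mathbf B_r$. For $P=[a]$ we obtain

$$\|(\mathbf B_1\otimes\cdots\otimes\mathbf B_r)E\|_P^2\le7^r\sum_{Q\subseteq[r]}\Big(\frac{C\log^2N}M\Big)^{|Q|}\|E\|_{P\triangle Q}^2.$$

By the Schur test, $\|E\|_{P\triangle Q}\le\|E\|_\star$ unless $Q=P$ or $Q=[r]\setminus P$. In those two cases $\|E\|_{P\triangle Q}^2\le N\|E\|_\star^2$ and $|Q|\ge a>1/\varepsilon$. The right side is therefore at most $(7^r+o(1))\|E\|_\star^2$.

Finally, color the sensors independently and uniformly with $r$ colors. Keep the entries of $\mathbf B^{\otimes r}E$ whose $l$th index has color $l$ for every $l$. The average of this block over colorings is $r^{-r}\mathcal SE$. Each block is distributed as a submatrix of the decoupled matrix just bounded, and its norm is always at most $N\|E\|_\star$. The expected excess of its norm over $3^r\|E\|_\star$ is thus at most $\|E\|_\star$ times any prescribed negative power of $N$. Average over colorings and apply Markov's inequality. ∎

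By Hoeffding's inequality and a union bound, the following event has probability at least $1-N^{-3}$: for all $j_1,\dots,j_m$ with $m\le6$, the average $M^{-1}\sum_iA_{ij_1}\cdots A_{ij_m}$ is within $C\sqrt{\log N/M}$ of its mean. We work on this event. Expanding in the standard basis gives, uniformly over arrays with bounded $\ell_1$ norms,

$$\langle\mathbf B^{\otimes r}E,\mathbf B^{\otimes r}E'\rangle=\langle E,E'\rangle+o(1),\qquad\|\mathcal SE-\mathbf B^{\otimes r}E\|_F=o(1).\tag{16}$$

### B. The Algorithm

We use two small constants, $\tau$ and $\eta$. The constant $\tau$ is chosen first, as required in Steps 4 and 5, and $\eta$ is chosen from it in Step 3. In this subsection, $C$ and $c$ depend on neither.

All sensor cumulants below have order at most $r_1$. By Lemma 4 and a union bound, each of the polynomially many arrays we use is estimated with Frobenius error at most $N^{r_1/2+1/4}n^{-1/2}=o(1)$. We absorb these errors into the bounds.

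*Step 1: Guessing part of a column.* Set aside $L=\lceil C\eta^{-4}\log N\rceil$ reference sensors, with matrix $\mathbf A_0$ and outputs $\boldsymbol y_0^t$. From now on, $M$, $\mathbf A$ and $\mathbf B$ refer to the other sensors. With probability at least $1-N^{-3}$, distinct columns of $\mathbf A_0/\sqrt L$ have inner products at most $\eta^2/2$ in magnitude.

For each of the $N^{O(1)}$ vectors $v\in\{\pm1\}^L$, put $g_v=\mathbf A_0^\top v/L\in[-1,1]^N$. Write $g_v=g_v'+g_v''$, where $g_v'$ keeps the entries of magnitude above $\eta$. If there are $m$ such entries, Cauchy–Schwarz gives $m^2\eta^2\le m+m^2\eta^2/2$. Hence $\|g_v'\|_1\le2/\eta^2$. If $v$ is column $j$ of $\mathbf A_0$, then $g_v'=e_j$.

For $r\in\{2a,2a+1\}$, let $\Gamma_{r+1}$ be the equal-time cumulant array of order $r+1$. Define

$$T_v=\mathcal S\big(\Gamma_{r+1}[g_v,\cdot]\big).$$

Its entries are scaled cumulants of $\sqrt N\langle v,\boldsymbol y_0^t\rangle/L$ with $r$ distinct sensors, so it can be estimated from the data. Put $E_v=\Gamma_{r+1}[g_v',\cdot]$. Lemma 3 gives

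$$\|E_v\|_1\le R:=C/\eta^2,\qquad\|\Gamma_{r+1}[g_v'',\cdot]\|_\star\le C\eta.$$

Condition on $\mathbf A_0$, apply Lemma 5 with a union bound over $v$, and use (16). For all $v$,

$$\|T_v-\mathbf B^{\otimes r}E_v\|_{\rm op}\le C\eta.\tag{17}$$

Here it matters that the constant in Lemma 5 does not depend on $D$.

*Step 2: Building a list.* Suppose a known matrix $T$ is within $e$ in operator norm of a matrix $T_0$ with $\|T_0\|_F\le R$. Discard the singular values of $T$ that are at most $2e$. The result has rank at most $R^2/e^2$ and is within $3e$ of $T_0$. Take an $e$-net of its image of the unit ball. The size of this net is bounded in terms of $R$ and $e$. It lies within Hausdorff distance $4e$ of the image of the unit ball under $T_0$.

Apply this procedure to each $T_v$, using (17). Reshape every resulting vector as an $M\times M^{a-1}$ matrix, and apply the procedure again with four times the tolerance. Let $\mathcal L\subset\mathbb R^M$ collect all outputs, over all $v$ and both values of $r$. This list has polynomial size and two properties.

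(i) *Every element is within $C\eta$ of some $\mathbf Bg$ with $\|g\|_1\le R$.* Indeed, contracting some indices of $\mathbf B^{\otimes r}E$ with a unit vector gives an array $\mathbf B^{\otimes r'}E'$ with $\|E'\|_1\le\|E\|_1$.

(ii) *For every $j$, some element is within $C\eta$ of $\lambda_j\mathbf B\Sigma e_j$, where $c\le|\lambda_j|\le C$.* Take $v$ to be column $j$ of $\mathbf A_0$. In the two rounds, use the unit vectors $b_j^{\otimes(r-a)}$ and $b_j^{\otimes(a-1)}$. By near-orthogonality of the columns, together with (5) and (7), the resulting vector is

$$\mathbf B\,\Gamma_{r+1}[e_j,\dots,e_j,\cdot]+o(1)=\kappa_r'(q_j)\,\mathbf B\Sigma e_j+o(1).$$

By (5), Rolle's theorem and induction, $\kappa_r$ has $r$ simple roots in $[0,1]$ for every $r\ge2$. Thus $\kappa_{2a+1}$ and $\kappa_{2a+2}$ have no common root in $(0,1)$. So $\max\{|\kappa_{2a}'|,|\kappa_{2a+1}'|\}\ge c$ on $[\alpha,1-\alpha]$, which proves (ii).

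*Step 3: Undoing the dependence.* Conditional independence and (A1) give $\Sigma\succeq\alpha(1-\alpha)I$. Lemma 3 bounds the $\ell_1$ and $\ell_2$ operator norms of $\Sigma$ by $K_2$. Truncating the series

$$\Sigma^{-1}e_j=K_2^{-1}\sum_{m\ge0}(I-\Sigma/K_2)^me_j$$

gives a vector $g$ with $\|\Sigma g-e_j\|_2\le\tau$ and $\|g\|_1\le R_1(\tau)$.

Sample $m_1=\lceil(K_2R_1/\tau)^2\rceil$ indices $l$ independently, with probabilities proportional to $|g_l|$. Let $\tilde g$ be the average of the vectors $\|g\|_1\,\mathrm{sign}(g_l)e_l$. Then $\mathbb E\|\Sigma(\tilde g-g)\|_2^2\le\tau^2$; this is Maurey's argument. So there is an $m_1$-sparse $\tilde g$ with $\|\tilde g\|_1\le R_1$ and $\|\Sigma\tilde g-e_j\|_2\le2\tau$. By (16), $\|\mathbf B\Sigma\tilde g-b_j\|_2\le2\tau+o(1)$.

Form all combinations of $m_1$ elements of $\mathcal L$ whose coefficients are multiples of $\eta/m_1$ with absolute sum at most $R_1/c$. There are polynomially many. Neither $m_1$ nor $R_1$ depends on $\eta$. We can therefore choose $\eta$ so small that (i) and (ii) imply:

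- Each $b_j$ is within $4\tau$ of some combination.
- Each combination is within $\tau$ of some $\mathbf Bg$ with $\|g\|_1\le RR_1/c$.

*Step 4: Recognizing columns.* Keep the combinations that are within $4\tau$ of $\{\pm M^{-1/2}\}^M$. Every column keeps a nearby combination. We show that every survivor is close to some $\pm b_j$.

Take the vector $g$ associated with a survivor, and let $Z=(\mathbf Ag)_i$ for a uniformly random $i\in[M]$. Then $\big\||Z|-1\big\|_{L^2}\le5\tau$. Since $\|g\|_1$ is bounded, the first six moments of $Z$ are within $o(1)$ of those of $Z_0=\sum_jg_j\epsilon_j$, where the $\epsilon_j$ are independent signs. Hence $\|g\|_2=1+O(\tau)$, and $\mathbb EZ^6\le C$ by hypercontractivity. Cauchy–Schwarz gives

$$\mathbb E(Z^2-1)^2\le\big\||Z|-1\big\|_{L^2}\,\big\|(|Z|+1)^3\big\|_{L^2}\le C\tau.$$

On the other hand,

$$\mathbb E(Z_0^2-1)^2\ge\mathrm{Var}(Z_0^2)=2(\|g\|_2^4-\|g\|_4^4)\ge2\|g\|_2^2\big(\|g\|_2^2-\|g\|_\infty^2\big).$$

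So $g$ is within $C\sqrt\tau$ of some $\pm e_j$. By (16), the survivor is within $C\sqrt\tau$ of $\pm b_j$.

The columns are nearly orthogonal. For small $\tau$, the survivors therefore form exactly $N$ well-separated clusters up to sign. Choose one vector $\widehat b_j$ from each. After relabeling, $\widehat b_j$ is within $C\sqrt\tau$ of $\pm b_j$.

*Step 5: Recovering the network.* Let $E$ be a cumulant array of order $r\in[2a,r_1]$, at any lags. The quantity $\langle\mathcal SE,b_{j_1}\otimes\cdots\otimes b_{j_r}\rangle$ equals $1+O(1/M)$ times the average of $E[g_1,\dots,g_r]$ from (10), taken over all choices of the $r$ disjoint sensor groups. By (10), Minkowski's inequality and a union bound, it equals $E_{j_1\dots j_r}+o(1)$, simultaneously for all nodes and lags.

Replace the vectors $\pm b_{j_l}$ by $\widehat b_{j_l}$ one at a time. By Lemma 5, the contraction changes by at most $C\sqrt\tau$. A negative sign has the same effect on these cumulants as replacing $x_j^t$ by $1-x_j^t$ for all $t$. That replacement preserves (A1) and the network.

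We thus know all cumulants of orders $2a,\dots,r_1$, to within $C\sqrt\tau$, for a relabeled and partly complemented copy of the process. Apply Lemma 1(b) with $r_0=2a$ and $m\le s+1$. For small $\tau$, a grid search of constant size finds each required joint law to within $\eta_0$. Lemma 2 then gives the network. The failure probabilities can be chosen to sum to less than $1/N$. ∎

## VIII. Discussion

For subcritical Bernoulli autoregressive networks satisfying (A1), any fixed positive power of $N$ random sign sensors suffices for recovery in polynomial time, even when the sensors are unknown. With known sensors, and under the conditions of Corollary 1, the exponent of the recording length is exact. The exponents are large when $\varepsilon$ is small, and Theorem 2 shows that this is unavoidable.

Several questions remain open. We have not determined the optimal exponent for unknown sensors, and the algorithm of Section VII is far from practical. Its Step 4 also uses the fact that the sensor entries are signs. For logistic links with $\varepsilon>1/s$, the power of $N/M$ lies between $\lceil1/\varepsilon\rceil$ and $s+1$, and we do not know its value. Finally, the upper bounds use subcriticality only through Lemma 3. It would be useful to know which strongly coupled networks have summable cumulants, and what can be recovered when they do not.
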